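# Undecidability of Extractor Security against Quantum Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some extractors are as secure against quantum side information as against classical side information, and others are not. We prove that no algorithm can tell which is the case. For every rational $0<\varepsilon<1/49$, it is undecidable whether a strong two-source extractor has error at most $\varepsilon$ or at least $\sqrt{\varepsilon}/7$ against finite-dimensional product-type quantum side information. This holds even if the classical error is promised to lie between $\varepsilon/3$ and $\varepsilon$. When the number of sources may depend on the instance, it is undecidable whether the error is at most $\varepsilon$ or at least $1-\varepsilon$. Consequently, the adversary's memory admits no computable dimension bound, which answers a question of Berta, Fawzi and Scholz. Moreover, there are multi-source extractors that are secure against all finite-dimensional product-type side information and completely broken by side information in a tracial von Neumann algebra.

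## 1 Introduction

An extractor turns weakly random inputs into an almost uniform output. In cryptography, the output has to look uniform to an adversary who holds information about the inputs. Gavinsky et al. [GKK+07] showed that it matters whether this information is classical or quantum. Since then, a basic problem has been to determine how much a given extractor loses against a quantum adversary.

One line of work gives bounds that hold for all extractors. A one-bit seeded extractor with error $\varepsilon$ has quantum error $O(\sqrt\varepsilon)$ [KT08]. For $m$ output bits the bound becomes $O(\sqrt{2^m\varepsilon})$, both for seeded extractors [BFS17] and for extractors with a fixed number of sources [AFPS16]; see also [KK12, CLW14]. A second line treats particular constructions. Miller, Sandfuchs and Ferradini [MSF25] proved that the classical error bound for the two-source extractor of Dodis et al. [DEOR04] holds unchanged against product-type quantum side information. They proposed looking for a large class of extractors that likewise beat the generic bound.

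One might hope to settle every such case by a general method. The classical error of a given function is a finite optimization problem. So is the quantum error once the adversary's dimension is fixed, a setting that was recently related to matrix samplers [CW26]. Berta, Fawzi and Scholz asked whether the dimension can be bounded without loss of generality [BFS17, Section III], and they developed a hierarchy of semidefinite upper bounds on the quantum error [BFS16]. We show that no general method exists, even approximately.

### 1.1 Overview of results

We turn a Turing machine $\mathcal M$ into an extractor whose quantum error depends on whether $\mathcal M$ halts.

| Extractor | Side information | $\mathcal M$ runs forever | $\mathcal M$ halts | Proof |
|---|---|---|---|---|
| Two sources, strong | Classical product-type | in $[\varepsilon/3,\varepsilon]$ | in $[\varepsilon/3,\varepsilon]$ | Theorem 4.7 |
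| Two sources, strong | Quantum product-type | $\le\varepsilon$ | $\ge\sqrt\varepsilon/7$ | Theorem 4.7 |
| Two sources, strong | Quantum Markov model | $\le3\varepsilon$ | $\ge\sqrt\varepsilon/7$ | Remark 4.8 |
| Many sources | Quantum product-type | $\le\varepsilon$ | $\ge1-\varepsilon$ | Theorem 4.10 |

*Table 1: Error of the extractors constructed from $\mathcal M$.*

**Theorem 1.1 (informal).** *It is undecidable whether quantum side information leaves the error of a strong two-source extractor unchanged up to a factor of three, or raises it to a constant times its square root.*

The square root is the same dependence on $\varepsilon$ that appears in the generic bounds. The result is robust in the entropy: the attack leaves any prescribed number of bits more than the extractor asks for. In our instances the first source needs entropy rate $1/2$, the second needs nearly full entropy, and the output is long.

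**Theorem 1.2 (informal).** *If the number of sources is part of the input, it is undecidable whether an extractor is secure or completely broken by product-type quantum side information at given entropy thresholds.*

Both theorems have three consequences, stated in Corollary 4.11. No computable hierarchy of upper bounds converges to the quantum error. No computable amount of memory suffices for a nearly optimal attack. Finally, security against all finite-dimensional memories does not imply comparable security against memories described by von Neumann algebras.

The source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ [JNV+20]. Undecidability is also known for other quantities in quantum information, for example a variant of zero-error capacity [BMZ26]. The closest connection between extractors and games that we know of is in [BFS17], which associates a game to a condenser. We need a reduction in the opposite direction. The difficulty is that there is only one party preparing the side information on a source. That party sees the whole source and is limited by a single entropy constraint.

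For Theorem 1.1 we start from the hidden matching construction [BJK04, GKK+07]. We replace its edges by stars that encode the constraints of a game, and we add noise. A perfect strategy for the game gives an attack whose advantage is linear in the surviving correlation $\nu$. Conversely, we show that every attack has a linear term, a term of order $\nu^2$, and a negligible remainder. The main step, Lemma 4.4, bounds the number of large eigenvalues of a matrix describing the linear term by the entangled value of the game.

For Theorem 1.2 we construct a hash function for which the collision bound behind the measured XOR-Lemma of [MSF25] is attained if a game has a perfect strategy, and is missed otherwise. We then amplify the gap.

### 1.2 Organization of the paper

Section 2 collects notation and known results. Section 3 defines the security model and our construction. Section 4 contains the proofs of the main results, and Section 5 lists open questions. Appendix A brings the games of [JNV+20] into the form that we use.

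## 2 Preliminaries

**Notation.** Hilbert spaces are finite-dimensional unless stated otherwise. Logarithms are in base 2 and inverses are taken on the support. We identify bits with signs when convenient.

| Notation | Description |
|---|---|
| $\rho_{XC}=\sum_x\lvert x\rangle\langle x\rvert\otimes\rho_{C\wedge x}$ | Classical-quantum (cq) state |
| $\omega$ | Maximally mixed state on the output |
| $\lVert\cdot\rVert_p$, $\lVert\cdot\rVert$ | Schatten $p$-norm, operator norm |
| $\delta(\rho,\sigma)=\frac12\lVert\rho-\sigma\rVert_1$ | Trace distance |
| $H_{\min}(X\vert C)\ge k$ | There is a state $\sigma$ with $\rho_{C\wedge x}\le2^{-k}\sigma$ for all $x$ |
| $A_+$ | Positive part of a Hermitian operator |
| $x^c=\prod_{i\in c}x_i$, $\;x\odot x'$ | Character and entrywise product of sign vectors |

### 2.1 Matrix inequalities

For a random Hermitian matrix $A$ and an event $\Omega$, operator convexity of the square gives

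$$
(\mathbb E[1_\Omega A])^2\le\Pr[\Omega]\;\mathbb E[1_\Omega A^2].\tag{1}
$$

**Lemma 2.1 (Noncommutative Khintchine inequality [LP86, Buc05]).** *Let $p$ be a positive even integer, let $A_i$ be matrices of equal shape, and let $x_i$ be independent uniform signs. Then*

$$
\mathbb E\Big\|\sum_ix_iA_i\Big\|_p^p\le p^{p/2}\max\Big\{\operatorname{tr}\Big(\sum_iA_i^\dagger A_i\Big)^{p/2},\ \operatorname{tr}\Big(\sum_iA_iA_i^\dagger\Big)^{p/2}\Big\}.
$$

**Lemma 2.2 ([MSF25, Section 4.1.3]).** *For a cq-state $\rho_{ZC}$ with $Z\in\{\pm1\}^m$,*

$$
4\,\delta(\rho_{ZC},\omega\otimes\rho_C)^2\le\sum_{\emptyset\ne J\subseteq[m]}\Big\|\rho_C^{-1/4}\Big(\sum_zz^J\rho_{C\wedge z}\Big)\rho_C^{-1/4}\Big\|_2^2 .
$$

### 2.2 Projection games

A *projection game* $G$ consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, a finite nonempty answer set $\Sigma_s$ for each vertex $s$, and a map $\pi_{uv}:\Sigma_u\to\Sigma_v$ for each adjacent pair $u\in U$, $v\in V$. Two players receive the endpoints of a uniformly random edge. They win if their answers satisfy $b=\pi_{uv}(a)$. The supremum of the winning probability over finite-dimensional entangled strategies is $\operatorname{val}^*(G)$.

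Let $\rho$ be a state, and let $M^s_a\ge0$ satisfy $\sum_aM_a^s\le\mathbb 1$. Complete these operators to measurements, transpose those of the second player, and measure the canonical purification of $\rho$. This shows

$$
\operatorname{val}^*(G)\ge\mathop{\mathbb E}_{(u,v)\in E}\sum_{a\in\Sigma_u}\operatorname{tr}\big[\rho^{1/2}M^u_a\rho^{1/2}M^v_{\pi_{uv}(a)}\big].\tag{2}
$$

We write $N=|E|$, $E_s$ for the set of edges at $s$, $d_s=|E_s|$, and $n_{ss'}$ for the number of edges between $s$ and $s'$. The random walk on the graph is $\mathsf P(s,s')=n_{ss'}/d_s$.

**Definition 2.3.** For even $q\ge2$, the game is *$q$-mixing* if $\mathsf P^q(s,s)\le3d_s/N$ for all $s$. An *operator solution* is a family of projective measurements $\{Q^s_a\}_{a\in\Sigma_s}$ on some $\mathbb C^D$, $D\ge1$, such that for all adjacent $u,v$ and all $b$,

$$
Q^v_b=\sum_{a:\,\pi_{uv}(a)=b}Q^u_a .
$$

The next lemma follows from [JNV+20] and [DSV15]. It is proved in Appendix A.

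**Lemma 2.4.** *There are a rational constant $\gamma>0$ and an algorithm that maps a Turing machine $\mathcal M$ to a connected projection game $G_1$ with the following properties. Let $G_w$ be the $w$-fold parallel repetition of $G_1$.*

1. *$G_w$ is $q_w$-mixing for a computable $q_w\le2\log w+O_{\mathcal M}(1)$.*
2. *If $\mathcal M$ halts, every $G_w$ has an operator solution.*
3. *Otherwise, $\operatorname{val}^*(G_1)\le127/128$ and $\operatorname{val}^*(G_w)\le2^{-\gamma w}$.*

## 3 Security model and the star function

### 3.1 Product-type side information

**Definition 3.1.** Let $\mathrm{Ext}:\{0,1\}^{n_1}\times\dots\times\{0,1\}^{n_l}\to\{0,1\}^m$. Its *quantum error* at thresholds $(k_1,\dots,k_l)$ is the supremum of

$$
\delta(\rho_{\mathrm{Ext}(X_1,\dots,X_l)C},\ \omega\otimes\rho_C),\qquad C=C_1\cdots C_l,
$$

over all states $\bigotimes_i\rho_{X_iC_i}$ with $H_{\min}(X_i|C_i)\ge k_i$. For the *$X_1$-strong* error, $C$ is replaced by $X_1C$. For the *classical* error, all $C_i$ are classical.

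We use the extractor of [DEOR04] to generate auxiliary randomness. For $m'\le n'$, let $\mathrm{deor}:\{0,1\}^{n'}\times\{0,1\}^{n'}\to\{0,1\}^{m'}$ be its full-rank version, obtained from multiplication in $\mathbb F_{2^{n'}}$.

**Theorem 3.2 ([MSF25, Section 4.4]).** *The $X_1$-strong quantum error of $\mathrm{deor}$ at thresholds $(k_1,k_2)$ is at most $2^{-(k_1+k_2+2-n'-m')/2}$.*

### 3.2 The star function

Fix a projection game $G$. A *position* is a triple $(s,a,j)$, where $s$ is a vertex, $a\in\Sigma_s$ and $j\in[d_s]$. It is a *left* position if $s\in U$ and a *right* position if $s\in V$. Let $\mathcal I$ be the set of positions and $n=|\mathcal I|$. The source is a string $x\in\{\pm1\}^{\mathcal I}$.

A *seed* $y$ consists of one bijection $y_{s,a}:E_s\to[d_s]$ for every pair $(s,a)$. Let $\mathcal J$ be the set of pairs $(e,a)$ with $e=(u,v)\in E$ and $a\in\Sigma_u$. For such a pair, put $b=\pi_{uv}(a)$ and

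$$
\ell_y(e,a)=(u,a,y_{u,a}(e)),\qquad r_y(e,a)=(v,b,y_{v,b}(e)).
$$

**Definition 3.3.** The *star function* $F(x,y)\in\{\pm1\}^{\mathcal J}$ is given by $F(x,y)_{e,a}=x_{\ell_y(e,a)}\,x_{r_y(e,a)}$.

For each edge $e=(u,v)$ and each $b\in\Sigma_v$, the seed defines a star. Its centre is $(v,b,y_{v,b}(e))$, and its leaves are the positions $\ell_y(e,a)$ with $\pi_{uv}(a)=b$. The stars partition $\mathcal I$, and $\ell_y$ is a bijection from $\mathcal J$ to the left positions. The function $F$ outputs the product of each leaf with its centre.

Given $\rho_{XC}$ and $\nu\in[-1,1]$, let $Y$ be an independent uniform seed, and let $\xi\in\{\pm1\}^{\mathcal J}$ have independent entries of mean $\nu$. We set

$$
Z=F(X,Y)\odot\xi,\qquad\delta_\nu(\rho_{XC})=\delta(\rho_{ZYC},\ \omega\otimes\rho_{YC}).
$$

## 4 Undecidability of quantum security

Sections 4.1 to 4.4 show that $\delta_\nu$ can be of order $\nu$ if $G$ has an operator solution, and is of order $\nu^2$ if $G$ has small value. In these sections we assume that $d_s\ge B\ge6$ for every vertex. This can be arranged by replacing each edge with $B$ parallel copies, which changes neither the value, the operator solutions, nor the random walk.

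### 4.1 Preparations

#### 4.1.1 Fourier expansion of a test

A *test* on $\mathbb C^d$ is a family of operators $0\le\Gamma_{y,z}\le\mathbb 1$. For $S\subseteq\mathcal J$, put $\hat\Gamma_y(S)=\mathbb E_z[z^S\Gamma_{y,z}]$. Here and below, expectations over $x,y,z$ are uniform. The coefficients are Hermitian, and Parseval's identity gives

$$
\sum_S\hat\Gamma_y(S)^2=\mathbb E_z\Gamma_{y,z}^2\le\mathbb 1.\tag{3}
$$

For noise $\xi$ of mean $t\in[-1,1]$, define

$$
H_x(t)=\mathbb E_{y,\xi}\,\Gamma_{y,F(x,y)\odot\xi}-\mathbb E_{y,z}\,\Gamma_{y,z}=\mathbb E_y\sum_{S\ne\emptyset}t^{|S|}\,x^{c_y(S)}\,\hat\Gamma_y(S).
$$

The set $c_y(S)$ consists of the leaves $\ell_y(S)$ and the centres of those stars that contain an odd number of these leaves. We have $\|H_x(t)\|\le1$. With $\varrho_x=2^n\rho_{C\wedge x}$,

$$
\delta_\nu(\rho_{XC})=\max_\Gamma\ \mathbb E_x\operatorname{tr}[\varrho_xH_x(\nu)].\tag{4}
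$$

The map $S\mapsto c_y(S)$ is injective. The set $c_y(S)$ meets every star in an even number of positions, and $|S|\le|c_y(S)|\le2|S|$. It has size two exactly when $S$ corresponds to one leaf, or to two leaves of the same star. Therefore

$$
H_x(t)=tL_x+t^2L'_x+R_x(t),\tag{5}
$$

where $L_x$ and $L_x'$ collect these two kinds of terms and $R_x(t)$ collects those with $|c_y(S)|\ge4$.

**Lemma 4.1.** *For every test and $|t|\le1/2$, we have $\mathbb E_xR_x(t)^2\le81B^{-2}\,\mathbb 1$.*

*Proof.* For $c\subseteq\mathcal I$ with $|c|\ge4$, let $\Omega_c$ be the event that $c=c_y(S)$ for some $S$, and call this set $S_{y,c}$. On $\Omega_c$ there are distinct $i_1,\dots,i_4\in c$ such that $i_1,i_2$ share a star and $i_3,i_4$ share a star.

The seed assigns to a position $(s,a,j)$ the edge $y_{s,a}^{-1}(j)$, and positions in one star receive the same edge. Given the edges of up to three other positions, the edge of a position is uniform over at least $B-3\ge B/2$ values. Reveal the edges of $i_1,i_3$ first and those of $i_2,i_4$ afterwards. A union bound gives $\Pr[\Omega_c]\le4|c|^4/B^2$.

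Write $R_x(t)=\sum_cx^c\hat R(c)$. On $\Omega_c$ we have $t^{2|S_{y,c}|}\le2^{-|c|}$. By (1),

$$
\hat R(c)^2\le\frac{4|c|^42^{-|c|}}{B^2}\,\mathbb E_y\big[1_{\Omega_c}\hat\Gamma_y(S_{y,c})^2\big].
$$

The numerator is at most $81$, with equality at $|c|=6$. Since $\mathbb E_xR_x(t)^2=\sum_c\hat R(c)^2$, the claim follows from (3). ∎

#### 4.1.2 Reduction to the trace

Our estimates for $L_x$ will use the trace, whereas the min-entropy refers to an arbitrary state $\sigma$. The next lemma passes from one to the other. It uses a decomposition into spectral projectors, a technique going back to [Con76].

**Lemma 4.2.** *Let $0\le\varrho_x\le K\sigma$, where $\sigma$ is a state and $\mathbb E_x\operatorname{tr}\varrho_x=1$. Let $H_x$ be Hermitian with $\|H_x\|\le1$. Suppose that $\alpha,\beta\ge0$ and that every spectral projector $\Pi$ of $\sigma$ satisfies*

$$
\mathbb E_x\operatorname{tr}(\Pi H_x\Pi-\alpha\Pi)_+\le\beta\operatorname{tr}\Pi .
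$$

*Then $\mathbb E_x\operatorname{tr}[\varrho_xH_x]\le\alpha+2\eta+\beta K/\eta^2$ for every $\eta>0$.*

*Proof.* For $\lambda>0$, consider the projectors $P=1[\varrho_x>\lambda]$ and $\Pi=1[K\sigma>\eta^2\lambda]$. The second does not depend on $x$. From $\lambda P\le K\sigma$ we get $\|(\mathbb 1-\Pi)P\|^2\le\eta^2$. Hence

$$
\operatorname{tr}[PH_x]\le\operatorname{tr}[P\Pi H_x\Pi]+2\eta\operatorname{tr}P\le(\alpha+2\eta)\operatorname{tr}P+\operatorname{tr}(\Pi H_x\Pi-\alpha\Pi)_+ .
$$

Average over $x$ and integrate over $\lambda$, using $\int_0^\infty P\,d\lambda=\varrho_x$ and $\int_0^\infty\operatorname{tr}\Pi\,d\lambda=K/\eta^2$. ∎

### 4.2 An attack from an operator solution

**Proposition 4.3.** *If $G$ has an operator solution, there is a state $\rho_{XC}$ with $X$ uniform, $H_{\min}(X|C)\ge n-\log(2N)$, and $\delta_\nu(\rho_{XC})\ge\nu/2$ for all $\nu\in[0,1]$.*

*Proof.* For $i=(s,a,j)$ write $Q_i=Q^s_a$. Then $\sum_iQ_i=\sum_sd_s\mathbb 1=2N\,\mathbb 1$, so

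$$
V_x=\frac1{\sqrt{2N}}\sum_ix_i|i\rangle\otimes Q_i
$$

is an isometry. Let $X$ be uniform, with conditional states $\varrho_x=V_xV_x^\dagger/D$. The range of $V_x$ lies in that of the projector $\Pi=\sum_i|i\rangle\langle i|\otimes Q_i$, which has trace $2ND$. Thus $\varrho_x\le2N\,\Pi/\operatorname{tr}\Pi$, which is the entropy bound.

Next, define

$$
O_{y,z}=\sum_{(e,a)\in\mathcal J}z_{e,a}\,|\ell_y(e,a)\rangle\langle r_y(e,a)|\otimes Q_{\ell_y(e,a)} .
$$

The projectors on the leaves of a star sum to the projector on its centre, so $O_{y,z}^\dagger O_{y,z}\le\mathbb 1$. Since $O_{y,z}$ maps right positions to left positions, $\|O_{y,z}+O_{y,z}^\dagger\|\le1$. Therefore $\Gamma_{y,z}=\frac12(\mathbb 1+O_{y,z}+O_{y,z}^\dagger)$ is a test. It accepts a uniform $z$ with probability $1/2$. For $z=F(x,y)\odot\xi$,

$$
\operatorname{tr}[\varrho_xO_{y,z}]=\frac1{2ND}\sum_{e=(u,v)}\sum_a\xi_{e,a}\operatorname{tr}Q^u_a ,
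$$

which has expectation $\nu/2$. So the test accepts the actual output with probability $(1+\nu)/2$. ∎

### 4.3 From tests to entangled strategies

Fix a test on $\mathbb C^d$. In this section $i$ denotes a left position and $i'$ a right position. Let $i\to i'$ be the event that $i$ is a leaf of the star centred at $i'$. For $i=(u,a,j)$ and $i'=(v,b,j')$, its probability is

$$
p_{ii'}=\frac{n_{uv}}{d_ud_v}\,1[b=\pi_{uv}(a)]\le\frac1B .
$$

Put $D_{y,i}=\hat\Gamma_y(\{\ell_y^{-1}(i)\})$ and $T_{ii'}=\mathbb E_y[1_{i\to i'}D_{y,i}]$. Then $L_x=\sum_{i,i'}x_ix_{i'}T_{ii'}$. By (3) we have $\sum_iD_{y,i}^2\le\mathbb 1$. Each leaf has exactly one centre, so (1) gives

$$
\sum_{p_{ii'}>0}\frac{T_{ii'}^2}{p_{ii'}}\le\mathbb 1,\qquad\text{and hence}\qquad\sum_{i,i'}T_{ii'}^2\le\frac{\mathbb 1}B.\tag{6}
$$

We collect these coefficients in the Hermitian matrix

$$
T=\sum_{i,i'}\big(|i\rangle\langle i'|+|i'\rangle\langle i|\big)\otimes T_{ii'} .
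$$

**Lemma 4.4.** *Let $G$ be $q$-mixing with $\operatorname{val}^*(G)\le\kappa$. Then $\|T\|\le1$. For every $\theta>0$, the number $h$ of eigenvalues of $T$ that are at least $\theta$ satisfies*

$$
h\le36\,\theta^{-2q-2}\,\frac{\kappa d}N .
$$

*Proof.* We show that the eigenspace is spread evenly over the questions, and then use it as the players' Hilbert space.

*Step 1: the blocks of $T$.* Let $J_s$ project onto the positions of vertex $s$. For vectors $\phi=(\phi_i)$ and $\phi'=(\phi'_{i'})$ in the ranges of $J_u$ and $J_v$,

$$
\langle\phi,T\phi'\rangle=\sum_{e\in E_u\cap E_v}\mathbb E_y\sum_a\big\langle\phi_{\ell_y(e,a)},\,D_{y,\ell_y(e,a)}\,\phi'_{r_y(e,a)}\big\rangle .
$$

For fixed $e$, we have $\mathbb E_y\sum_a\|\phi_{\ell_y(e,a)}\|^2=\|\phi\|^2/d_u$. Grouping the answers $a$ by their star and using $\sum_iD_{y,i}^2\le\mathbb 1$, we also have

$$
\mathbb E_y\sum_a\|D_{y,\ell_y(e,a)}\phi'_{r_y(e,a)}\|^2\le\mathbb E_y\sum_b\|\phi'_{(v,b,y_{v,b}(e))}\|^2=\|\phi'\|^2/d_v .
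$$

By Cauchy–Schwarz, $\|J_uTJ_v\|\le n_{uv}/\sqrt{d_ud_v}$. The matrix of these bounds is the normalized adjacency matrix of the graph, so $\|T\|\le1$. Expanding $T^q$ over closed walks gives

$$
\|J_sT^qJ_s\|\le\mathsf P^q(s,s)\le3d_s/N.\tag{7}
$$

*Step 2: a strategy.* Assume $h\ge1$. Let $A$ be an isometry from $\mathbb C^h$ onto the span of the eigenvectors with eigenvalue at least $\theta$. It has one component $A_{(s,a,j)}:\mathbb C^h\to\mathbb C^d$ for each position. Put

$$
W^s_a=\sum_jA_{(s,a,j)}^\dagger A_{(s,a,j)} .
$$

As $q$ is even, $AA^\dagger\le\theta^{-q}T^q$. By (7),

$$
\Big\|\sum_aW^s_a\Big\|=\|J_sAA^\dagger J_s\|\le3\theta^{-q}d_s/N .
$$

We may therefore apply (2) with $M^s_a=\theta^qNW^s_a/(3d_s)$ and $\rho=\mathbb 1/h$. This gives

$$
\kappa\ge\frac{\theta^{2q}N}{9h}\sum_{(u,v)\in E}\sum_a\frac{\operatorname{tr}[W^u_aW^v_{\pi_{uv}(a)}]}{d_ud_v}=\frac{\theta^{2q}N}{9h}\sum_{i,i'}p_{ii'}\|A_{i'}A_i^\dagger\|_2^2.\tag{8}
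$$

*Step 3: counting.* By Cauchy–Schwarz, (6) and (8),

$$
\theta h\le\operatorname{tr}[A^\dagger TA]=2\operatorname{Re}\sum_{i,i'}\operatorname{tr}[T_{ii'}A_{i'}A_i^\dagger]\le2\sqrt d\,\Big(\frac{9h\kappa}{\theta^{2q}N}\Big)^{1/2}.
$$

Solving for $h$ proves the lemma. ∎

**Corollary 4.5.** *Under the same assumptions, and with $p=2q+4$,*

$$
\mathbb E_x\operatorname{tr}L_x^p\le36\,p^{p+1}\Big(\frac\kappa N+\frac1{B^2}\Big)d .
$$

*If all $\Gamma_{y,z}$ are diagonal, this holds with $\kappa=0$, whatever the value of $G$.*

*Proof.* Since $T$ is bipartite, its spectrum is symmetric. Writing $h(\theta)$ for the count in Lemma 4.4,

$$
\operatorname{tr}T^p=2\int_0^1p\,\theta^{p-1}h(\theta)\,d\theta\le36\,p\,\kappa d/N .
$$

We now apply Lemma 2.1 twice, as in [HP93]. Let $\Phi_{i'}=\sum_i|i\rangle\otimes T_{ii'}$. The operators $\sum_{i'}x_{i'}T_{ii'}$ are Hermitian. Averaging first over the left signs and then over the right signs therefore gives

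$$
\mathbb E_x\operatorname{tr}L_x^p\le p^{p/2}\,\mathbb E_x\Big\|\sum_{i'}x_{i'}\Phi_{i'}\Big\|_p^p\le p^p\max\Big\{\operatorname{tr}\Big(\sum_{i'}\Phi_{i'}^\dagger\Phi_{i'}\Big)^{p/2},\ \operatorname{tr}\Big(\sum_{i'}\Phi_{i'}\Phi_{i'}^\dagger\Big)^{p/2}\Big\}.
$$

By (6), the first trace is at most $dB^{-p/2}\le dB^{-2}$. The operator $\sum_{i'}\Phi_{i'}\Phi_{i'}^\dagger$ is the left block of the block-diagonal matrix $T^2$, so the second trace is at most $\operatorname{tr}T^p$. This proves the first claim.

If $d=1$, then $\sum_{i'}\Phi_{i'}\Phi_{i'}^\dagger$ has trace at most $1/B$, so the second trace is also at most $B^{-2}$. A diagonal test is a direct sum of tests with $d=1$. ∎

### 4.4 Security of the star function

**Proposition 4.6.** *Let $G$ be $q$-mixing, and let $p=2q+4$, $\eta\in(0,1]$, $\nu\in[0,1/2]$ and $\kappa\ge0$. Suppose that $H_{\min}(X|C)\ge n-\log K$, where*

$$
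K\Big(\frac\kappa N+\frac1{B^2}\Big)\le(\eta/p)^{2p}.\tag{9}
$$

*If $\operatorname{val}^*(G)\le\kappa$, or if $C$ is classical, then $\delta_\nu(\rho_{XC})\le4\nu^2+8\eta$.*

*Proof.* Choose a state $\sigma$ with $\varrho_x\le K\sigma$ and a test attaining (4). If $C$ is classical, choose both diagonal. By (5),

$$
f(t):=\mathbb E_x\operatorname{tr}[\varrho_xH_x(t)]=tf_1+t^2f_2+g(t),
$$

where $f_1$, $f_2$ and $g(t)$ come from $L_x$, $L_x'$ and $R_x(t)$. We bound the three contributions in reverse order.

*The remainder.* For $|t|\le1/2$, Cauchy–Schwarz, Lemma 4.1 and (9) give

$$
|g(t)|\le\big(\mathbb E_x\operatorname{tr}[\varrho_xR_x(t)^2]\big)^{1/2}\le9\sqrt K/B\le\eta .
$$

*The quadratic term.* Since $f(\pm\frac12)\le1$, we have $f_2/2-2\eta\le f(\frac12)+f(-\frac12)\le2$. Hence $f_2\le4+4\eta$.

*The linear term.* Consider

$$
\tilde H_x=\tfrac12\big(H_x(\tfrac12)-H_x(-\tfrac12)\big)=\tfrac12L_x+\tilde R_x .
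$$

Then $\|\tilde H_x\|\le1$, and $\mathbb E_x\tilde R_x^2\le81B^{-2}\mathbb 1$ by Lemma 4.1 and (1). The map $A\mapsto\operatorname{tr}A_+$ is subadditive, so

$$
\operatorname{tr}(\tilde H_x-2\eta\mathbb 1)_+\le\operatorname{tr}(\tfrac12L_x-\eta\mathbb 1)_++\operatorname{tr}(\tilde R_x-\eta\mathbb 1)_+\le\eta^{1-p}\operatorname{tr}L_x^p+\eta^{-1}\operatorname{tr}\tilde R_x^2 .
$$

By Corollary 4.5, the expectation of this is at most $\beta d$, where

$$
\beta=\eta^{1-p}(36p^{p+1}+81)\Big(\frac\kappa N+\frac1{B^2}\Big).
$$

For a spectral projector $\Pi$ of $\sigma$, the operators $\Pi\Gamma_{y,z}\Pi$ form a test on the range of $\Pi$, which is diagonal in the classical case. The same estimate applies to this test. Hence Lemma 4.2 applies to $\tilde H_x$ with $\alpha=2\eta$.

As $p\ge8$, we have $36p^{p+1}+81\le p^{2p}$, so (9) gives $\beta K/\eta^2\le\eta$. It follows that $\mathbb E_x\operatorname{tr}[\varrho_x\tilde H_x]\le5\eta$, and therefore $f_1\le12\eta$.

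Altogether, $f(\nu)\le12\eta\nu+(4+4\eta)\nu^2+\eta\le4\nu^2+8\eta$. ∎

### 4.5 Two-source extractors

We now generate the seed and the noise from the sources themselves.

**Theorem 4.7.** *There is an algorithm that takes a Turing machine $\mathcal M$, a rational $\varepsilon\in(0,1)$ and an integer $k_0\ge0$. It outputs a function $\mathrm{Ext}:\{0,1\}^{n_1}\times\{0,1\}^{n_2}\to\{0,1\}^m$ and integer thresholds $k_1=n_1/2$ and $k_2$ with the following properties.*

1. *The $X_1$-strong classical error lies in $[\varepsilon/3,\varepsilon]$.*
2. *If $\mathcal M$ does not halt, the $X_1$-strong quantum error is at most $\varepsilon$.*
3. *If $\mathcal M$ halts, there is a state $\rho_{X_1}\otimes\rho_{X_2C_2}$ with $X_1$ uniform and $H_{\min}(X_2|C_2)\ge k_2+k_0$ such that*
$$
\delta(\rho_{\mathrm{Ext}(X_1,X_2)C_2},\ \omega\otimes\rho_{C_2})\ge\sqrt\varepsilon/7 .
$$

*Proof.* *Parameters.* Put $\eta=\varepsilon/200$ and $\nu=\sqrt\varepsilon/3$. Take the games of Lemma 2.4, and search for a $w$ such that $p=2q_w+4$ satisfies

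$$
2^{k_0+2-\gamma w}\le\tfrac12(\eta/p)^{2p}.
$$

The search ends because $p=O(\log w)$. Let $N_w$ be the number of edges of $G_w$, and choose $B\ge6$ with $2^{k_0+2}N_w/B\le\frac12(\eta/p)^{2p}$. Let $G$ be $G_w$ with every edge repeated $B$ times, so that $N=BN_w$. Set $\Delta=\lceil\log(2N)\rceil+k_0$ and $K=2^\Delta\le2^{k_0+2}N$. Then (9) holds with $\kappa=2^{-\gamma w}$.

*Construction.* Choose maps $g\mapsto y(g)$ and $g'\mapsto(\xi(g'),b(g'))$ on bit strings as follows. For uniform $g$, the seed $y(g)$ is $\eta$-close to uniform. For uniform $g'$, the pair $(\xi(g'),b(g'))$ is $\eta$-close to noise of mean $\nu$ together with an independent sign of mean $\varepsilon$. This extra sign serves only to give the lower bound in item 1.

Let $m'$ be the total length of $g$ and $g'$, and take an even $n'\ge2(m'+\Delta+2\log\frac1\eta)$. The first source is $x_1\in\{0,1\}^{n'}$. The second is $x_2=(x,x')$, where $x\in\{\pm1\}^{\mathcal I}$ and $x'\in\{0,1\}^{n'}$. Define

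$$
(g,g')=\mathrm{deor}(x_1,x'),\qquad\mathrm{Ext}(x_1,x_2)=\big(g,\ F(x,y(g))\odot\xi(g'),\ b(g')\big).
$$

The thresholds are $k_1=n'/2$ and $k_2=n+n'-\Delta$.

*Analysis.* Consider a product state that meets the thresholds. Then $\rho_{C_2\wedge x,x'}\le2^{\Delta-n-n'}\sigma$ for some state $\sigma$, which implies

$$
H_{\min}(X|C_2)\ge n-\Delta,\qquad H_{\min}(X'|XC_2)\ge n'-\Delta .
$$

By Theorem 3.2, the pair $(g,g')$ is $\eta$-close to uniform and independent of $X_1C_1XC_2$. Replace it by an exactly uniform pair, and then replace the sampled seed and noise by exact ones. Each of these three steps changes the distance of the output from uniform by at most $\eta$. The ideal extra sign is at distance $\varepsilon/2$ from uniform. So, whether or not $X_1$ is revealed, the distance $\delta$ of the output from uniform satisfies

$$
\max\{\delta_\nu(\rho_{XC_2}),\ \varepsilon/2\}-3\eta\ \le\ \delta\ \le\ \delta_\nu(\rho_{XC_2})+\varepsilon/2+3\eta .\tag{10}
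$$

In particular $\delta\ge\varepsilon/3$. If $C_2$ is classical or $\mathcal M$ does not halt, Proposition 4.6 gives

$$
\delta\le\tfrac49\varepsilon+\tfrac12\varepsilon+11\eta\le\varepsilon .
$$

This proves items 1 and 2. If $\mathcal M$ halts, take $\rho_{XC_2}$ from Proposition 4.3, and let $X_1$ and $X'$ be uniform and independent of it and of each other. Then $H_{\min}(X_2|C_2)\ge k_2+k_0$, and (10) gives $\delta\ge\sqrt\varepsilon/6-3\eta\ge\sqrt\varepsilon/7$. ∎

**Remark 4.8 (Other models).** The attack has $X_1$ uniform and does not use its value. The gap therefore also holds for weak two-source extractors and for weak and strong seeded extractors.

By [MSF25, Section 4.5], item 2 implies $X_1$-strong error at most $3\varepsilon$ in the quantum Markov model, once both thresholds are raised by $\log\frac1\varepsilon$. For $k_0\ge\log\frac1\varepsilon$, the attack meets the raised thresholds. This gives the third row of Table 1.

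### 4.6 Extension to many sources

With many sources there is a separate entropy constraint on each. This lets us amplify a very small gap.

Let $G_1$ be as in Lemma 2.4, with $S$ vertices. In this section, $n$ is large enough to identify the pairs $(s,a)$ with distinct strings in $\{0,1\}^n$. We call the other strings *unused*. Let $\mathcal V$ be the space of real functions $f$ on $\{0,1\}^n$ that vanish on unused strings and satisfy

$$
f(v,b)=\sum_{a:\,\pi_{uv}(a)=b}f(u,a)
$$

for all adjacent $u,v$ and all $b$. Let $\Theta$ be the orthogonal projector onto $\mathcal V$. Its entries are rational and lie in $[-1,1]$. For a cq-state, abbreviate $\rho_x=\rho_{C\wedge x}$ and $\rho=\rho_C$, and put

$$
\tilde\rho_x=\rho^{-1/4}\rho_x\rho^{-1/4},\qquad\chi(\rho_{XC})=\sum_{x,x'}\Theta_{xx'}\operatorname{tr}[\tilde\rho_x\tilde\rho_{x'}].
$$

**Lemma 4.9.** *Let $\zeta=2^{-13n-44}$.*

1. *If $\mathcal M$ halts, some state with $H_{\min}(X|C)\ge\log S$ and maximally mixed $\rho_C$ has $\chi=1/S$.*
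2. *Otherwise, every state with $H_{\min}(X|C)\ge\log S$ has $\chi\le1/S-\zeta$.*

*Proof.* For item 1, take $\rho_{(s,a)}=Q^s_a/(SD)$, and zero on unused strings. Then $\rho=\mathbb 1/D$ and $\rho_x\le\rho/S$. The family $\tilde\rho_x$ satisfies the equations defining $\mathcal V$, so $\chi=\sum_x\|\tilde\rho_x\|_2^2=1/S$.

For item 2, suppose that $\chi>1/S-\zeta$. We construct a strategy that wins too often. Let $\Lambda_x=\rho^{-1/2}\rho_x\rho^{-1/2}$ be the pretty good measurement. The entropy bound gives

$$
1/S-\zeta<\chi\le\sum_x\|\tilde\rho_x\|_2^2=\sum_x\operatorname{tr}[\Lambda_x\rho_x]\le1/S.\tag{11}
$$

Put $\theta=\sqrt{2^n\zeta}=2^{-6n-22}$. If $\phi\perp\mathcal V$ has entries in $[-1,1]$, then $\phi\phi^T\le2^n(\mathbb 1-\Theta)$. Hölder's inequality and (11) give

$$
\Big\|\sum_x\phi(x)\rho_x\Big\|_1\le\Big\|\sum_x\phi(x)\tilde\rho_x\Big\|_2\le\theta .
$$

Write $\rho_s=\sum_a\rho_{(s,a)}$ and $\Lambda_s=\sum_a\Lambda_{(s,a)}$. Since $G_1$ is connected, $\sum_af(s,a)$ does not depend on $s$ when $f\in\mathcal V$. Suitable choices of $\phi$ therefore give

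$$
\|\rho_x\|_1\le\theta\ \ (x\text{ unused}),\qquad\Big\|\rho_{(v,b)}-\sum_{a:\,\pi_{uv}(a)=b}\rho_{(u,a)}\Big\|_1\le\theta,\qquad\|\rho_s-\rho/S\|_1\le\theta.\tag{12}
$$

Let $c_s=\sum_a\operatorname{tr}[\Lambda_{(s,a)}\rho_{(s,a)}]$. By (12),

$$
c_s\le\operatorname{tr}[\Lambda_s\rho_s]\le\operatorname{tr}[\rho_s]/S+\theta\le S^{-2}+2\theta .
$$

By (11) and (12), $\sum_sc_s\ge1/S-\zeta-2^n\theta$. Combining the two bounds, every $s$ satisfies

$$
c_s\ge S^{-2}-4\cdot2^n\theta.\tag{13}
$$

Now set $M^s_a=\rho_s^{-1/2}\rho_{(s,a)}\rho_s^{-1/2}$. The Powers–Størmer inequality $\|A^{1/2}-A'^{1/2}\|_2^2\le\|A-A'\|_1$ for positive operators [PS70] gives $\|(S\rho_s)^{1/2}-\rho^{1/2}\|_2\le\sqrt{S\theta}$. By Hölder's inequality,

$$
\|\rho^{1/2}M^s_a\rho^{1/2}-S\rho_{(s,a)}\|_1\le3\sqrt{S\theta}.\tag{14}
$$

Fix an edge $(u,v)$ and write $\pi=\pi_{uv}$. We apply (14) at $u$, substitute $\rho_{(u,a)}=\rho^{1/2}\Lambda_{(u,a)}\rho^{1/2}$, and apply (14) at $v$. We then use (12), drop the nonnegative cross terms, and use (13):

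$$
\begin{aligned}
\sum_a\operatorname{tr}[\rho^{1/2}M^u_a\rho^{1/2}M^v_{\pi(a)}]
&\ge S^2\sum_a\operatorname{tr}[\Lambda_{(u,a)}\rho_{(v,\pi(a))}]-3\cdot2^n(1+S)\sqrt{S\theta}\\
&\ge S^2c_u-2^nS^2\theta-3\cdot2^n(1+S)\sqrt{S\theta}\\
&\ge1-11\cdot8^n\sqrt\theta=1-\tfrac{11}{2048}.
\end{aligned}
$$

By (2), this contradicts $\operatorname{val}^*(G_1)\le127/128$. ∎

**Theorem 4.10.** *There is an algorithm that takes a Turing machine $\mathcal M$ and a rational $\varepsilon\in(0,1/2)$, and outputs a number $l$, a function $\mathrm{Ext}$ of $l$ sources, and thresholds $k_1,\dots,k_l$. The quantum error is at most $\varepsilon$ if $\mathcal M$ does not halt, and at least $1-\varepsilon$ if it halts.*

*Proof.* We take parities and then repeat, as in the polarization lemma of [SV03]. Choose an integer $c\ge8\ln(2/\varepsilon)$, and then $w$ with

$$
\exp\big((c+1)(1-\zeta)^w\big)-1\le\varepsilon^2 .
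$$

Put $\alpha=(2^{-n}/S)^w$ and $m=\lceil c/\alpha\rceil$. Take sources $X_{jh}\in\{0,1\}^n$ and uniform public seeds $Y_{jh}\in\{0,1\}^n$, for $j\in[m]$ and $h\in[w]$. Given these, let $Z_1,\dots,Z_m$ be independent signs, where $Z_j$ has mean $\prod_h\Theta_{X_{jh}Y_{jh}}$.

For a single source, put $A_y=\sum_x\Theta_{xy}\rho_x$. Since $\Theta^2=\Theta$,

$$
\mathbb E_y\|\rho^{-1/4}A_y\rho^{-1/4}\|_2^2=2^{-n}\chi .
$$

The blocks $j$ are independent. Given its seeds, block $j$ has the two conditional operators $\frac12(\bigotimes_h\rho_{C_{jh}}\pm\bigotimes_hA_{y_{jh}})$, corresponding to $Z_j=\pm1$.

Suppose that $\mathcal M$ does not halt and that every source has conditional min-entropy at least $\log S$. Apply Lemma 2.2 with side information $YC$. Its terms factorize over the sources, so Lemma 4.9 gives

$$
4\,\delta(\rho_{ZYC},\omega\otimes\rho_{YC})^2\le\big(1+\alpha(1-\zeta)^w\big)^m-1\le\varepsilon^2 .
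$$

Suppose instead that $\mathcal M$ halts, and use the state from item 1 of Lemma 4.9 for every source. Relative to the normalized trace $\tau$, the conditional operators of a block are $\frac12(\mathbb 1\pm O_y)$, where $\|O_y\|\le1$ and $\mathbb E_y\tau(O_y^2)=\alpha$. Measure $O_y$. The Bhattacharyya coefficient between the actual and the ideal distribution of the block is

$$
\mathbb E_y\,\tau\Big(\tfrac12\sqrt{\mathbb 1+O_y}+\tfrac12\sqrt{\mathbb 1-O_y}\Big)\le1-\alpha/8 .
$$

This coefficient is multiplicative, and the total variation distance is at least one minus the coefficient. The distance is therefore at least $1-(1-\alpha/8)^m\ge1-\varepsilon/2$.

It remains to make the function deterministic. Add two sources of length $n'$, each with threshold $3n'/4$, and apply $\mathrm{deor}$ to them. Use its output for $Y$ and for enough further bits to sample $Z$ within distance $\varepsilon/4$. If $n'$ is a large enough multiple of four, Theorem 3.2 bounds the error of $\mathrm{deor}$ by $\varepsilon/4$. The function $\mathrm{Ext}$ outputs $(Y,Z)$ and has $l=mw+2$ sources, with threshold $\log S$ for each $X_{jh}$. Both estimates change by at most $\varepsilon/2$. ∎

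### 4.7 Consequences for the adversary's memory

Side information can also be modelled by a von Neumann algebra [BFuS16]. We need only algebras with a faithful normal finite trace, which we call *tracial*. States are then given by densities, and min-entropy and trace distance are defined by the formulas of Section 2 with this trace.

**Corollary 4.11.** *Fix a rational $\varepsilon>0$ and one of the following settings:*

- *$X_1$-strong two-source extractors, with $\varepsilon<1/49$ and $\varepsilon'=\sqrt\varepsilon/7$;*
- *extractors with any number of sources, with $\varepsilon<1/2$ and $\varepsilon'=1-\varepsilon$.*

*An instance is a function together with its thresholds. The following statements hold.*

1. *No algorithm distinguishes instances of quantum error at most $\varepsilon$ from those of quantum error at least $\varepsilon'$. Moreover, for every algorithm that enumerates valid rational upper bounds on the quantum error, there is an instance of error at most $\varepsilon$ on which it never outputs a bound below $\varepsilon'$.*
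2. *Let $D:\mathbb N\to\mathbb N$ be computable. There is an instance, of some total input length $n$, whose quantum error is at least $\varepsilon'$, but whose error is at most $\varepsilon$ when every $C_i$ has dimension at most $D(n)$.*
3. *There is an instance whose error is at most $\varepsilon$ against all finite-dimensional product-type side information, and at least $\varepsilon'$ against product-type side information in tracial von Neumann algebras.*

*Proof.* We use the instances of Theorem 4.7 or Theorem 4.10. The arguments follow the familiar ones for nonlocal games [JNV+20].

1\. The first claim is immediate. If the second failed, the non-halting machines would be exactly those for which a bound below $\varepsilon'$ eventually appears. They would then be recursively enumerable, which they are not.

2\. In our instances each $2^{-k_i}$ is rational. For fixed dimensions, "the error is at most $\varepsilon$" is therefore a first-order statement over the reals, and it is decidable by Tarski's theorem. At dimension $D(n)$ it is true for every non-halting machine. If it were false for every halting machine, the halting problem would be decidable.

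3\. A *tracial solution* of $G_1$ is an operator solution whose projectors lie in a von Neumann algebra with a faithful normal tracial state $\tau$. We first show that its nonexistence is recursively enumerable.

For each $r$, consider linear functionals on the noncommutative polynomials of degree at most $2r$ in the self-adjoint symbols $Q^s_a$. Require them to be unital, Hermitian, cyclically invariant, nonnegative on Hermitian squares, bounded by one on words, and zero on all two-sided multiples of the defining relations within this degree. Whether such a functional exists is decidable.

A tracial solution gives such a functional for every $r$. Conversely, if one exists for every $r$, compactness gives a tracial state that annihilates the relations. Its GNS representation is a tracial solution. So nonexistence is witnessed at some finite $r$.

The machines whose game has no tracial solution thus form a recursively enumerable set of non-halting machines. This set must miss some non-halting machine $\mathcal M$. Its instance has finite-dimensional error at most $\varepsilon$, while $G_1$, and by tensor products every $G_w$, has a tracial solution. The attacks in Proposition 4.3, Lemma 4.9 and Theorem 4.10 use only the relations between the projectors and the normalized trace on $\mathbb C^D$. Replacing that trace by $\tau$ gives the same entropy bounds and the same advantage. ∎

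## 5 Conclusion

Individual extractors can be shown to lose nothing against quantum side information, as [MSF25] did for the extractor of Dodis et al. We have shown that the class of extractors with this property, even up to a constant factor, has no decidable description. No effective and sound method of proof covers all of its members. The choice between finite-dimensional and algebraic models of the adversary can also change the security of a fixed function on finitely many bits.

Two questions remain. The first is whether the gap between $\varepsilon$ and $1-\varepsilon$ is undecidable for two sources, or for any fixed number of them. Our two-source argument stops at the square root because the game gives no control over the quadratic term in (5), which comes from pairs of leaves in one star. The second concerns short outputs. For one output bit, the generic reductions compute the quantum error up to a square root. Our instances have long outputs, and it would be interesting to know whether that square root is the exact limit of computability for one bit.

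## A Proof of Lemma 2.4

We use the following two results.

**Theorem A.1 ([JNV+20, Section 12]).** *From a Turing machine $\mathcal M$ one can compute a two-player game. It is given by a finite list $(\alpha_j,\beta_j)_{j\in J}$ of equally likely question pairs and finite sets $\Sigma_j$ of accepted answer pairs.*

1. *If $\mathcal M$ does not halt, its entangled value is at most $1/2$.*
2. *If $\mathcal M$ halts, there are projective measurements $A^\alpha$, $B^\beta$ on one nonzero finite-dimensional space such that, for every $j$, the measurements $A^{\alpha_j}$ and $B^{\beta_j}$ commute and $A^{\alpha_j}_aB^{\beta_j}_b=0$ for $(a,b)\notin\Sigma_j$.*

Item 2 is the perfect projective, consistent and commuting strategy of [JNV+20], restricted to the support of its reduced state.

**Theorem A.2 ([DSV15, Theorem 1]).** *There are constants $c,C>0$ such that every projection game satisfies $\operatorname{val}^*(G^{\otimes w})\le\big(1-C(1-\operatorname{val}^*(G))^c\big)^{w/2}$.*

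*Proof of Lemma 2.4.* We may assume that every $\Sigma_j$ is nonempty. Otherwise $\mathcal M$ does not halt, and we substitute the game in which one player must guess the other's uniformly random question bit.

We use the standard oracularization of the game and add a dummy question, similar to anchoring [BVY17]. The left vertices of $G_1$ are the indices $j\in J$, with answer sets $\Sigma_j$. The right vertices are the questions of the first player, the questions of the second player, and a vertex $\bot$ with a single answer. Each $j$ has one edge to $\alpha_j$, one edge to $\beta_j$, and two edges to $\bot$. The projections map $(a,b)$ to $a$, to $b$, and to the single answer, respectively. The graph is connected through $\bot$.

*Mixing.* On left vertices, $\mathsf P^2=\frac12\mathsf U+\frac12\mathsf R$, where $\mathsf U$ is the uniform transition matrix and $\mathsf R$ is doubly stochastic. The entries of $\mathsf P^{2r}$ are therefore at most $|J|^{-1}+2^{-r}$. Take $r=\lceil\log(w|J|)\rceil$. In $G_w$, any two left vertices then satisfy

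$$
\mathsf P^{2r}(u,u')\le(1+1/w)^w|J|^{-w}\le3d_{u'}/N .
$$

Since $\sum_{u'}d_{u'}\mathsf P(u',v)=d_v$, it follows that $\mathsf P^{2r+2}(s,s)\le3d_s/N$ on both sides. We set $q_w=2r+2$.

*Completeness.* If $\mathcal M$ halts, assign $A_a^{\alpha_j}B_b^{\beta_j}$ to the answer $(a,b)$ at $j$. Assign $A^\alpha$, $B^\beta$ and $\mathbb 1$ to the right vertices. This is an operator solution of $G_1$, and its tensor powers are operator solutions of $G_w$.

*Soundness.* Consider a strategy that wins $G_1$ with probability $1-\eta$. By dilation we may assume that it is projective, with state $\psi$, left measurements $M^j_{ab}$, and right measurements $A^\alpha$, $B^\beta$. Set $M^j_{ab}=0$ outside $\Sigma_j$, and write $M^j_{a\cdot}$ and $M^j_{\cdot b}$ for the marginals. Let $\eta_1$ and $\eta_2$ be the losing probabilities on edges to first-player and second-player questions. Then $\eta_1+\eta_2=4\eta$, and

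$$
\mathbb E_j\sum_a\|(M^j_{a\cdot}\otimes\mathbb 1-\mathbb 1\otimes A^{\alpha_j}_a)\psi\|^2=2\eta_1,\qquad\mathbb E_j\sum_b\|(M^j_{\cdot b}\otimes\mathbb 1-\mathbb 1\otimes B^{\beta_j}_b)\psi\|^2=2\eta_2 .
$$

In the original game, let the first player choose a uniform $j'$ with $\alpha_{j'}=\alpha_j$ and measure $M^{j'}_{a\cdot}$. Let the second player measure $B^{\beta_j}$. Compare the vectors

$$
(M^{j'}_{a\cdot}\otimes B_b^{\beta_j})\psi,\qquad(M^j_{a\cdot}\otimes B_b^{\beta_j})\psi,\qquad(M^j_{ab}\otimes\mathbb 1)\psi .
$$

Summed over $(a,b)$ and averaged over $j,j'$, the squared distance between the first two is at most $8\eta_1$. That between the last two is $2\eta_2$. The third vector vanishes on rejected answers, so the players lose with probability at most $2(8\eta_1+2\eta_2)\le64\eta$.

If $\mathcal M$ does not halt, this probability is at least $1/2$. Hence $\operatorname{val}^*(G_1)\le127/128$, and Theorem A.2 gives the bound for $G_w$ with an absolute constant $\gamma>0$. ∎
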